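# A moment argument for the Partial Eigen-Sign-Flip test in spatial regression with differential regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the asymptotic exactness of the Partial Eigen-Sign-Flip test on the linear term of a spatial regression model with differential regularization, the main result of Cavazzutti et al. [2024]. We give an elementary proof. The p-value is exactly uniform on a grid for centered Gaussian data, and its moments are averages of orthant probabilities of fixed dimension, to which the central limit theorem applies. The proof covers any nonrandom set of unflipped components, provided that the errors are independent and homoscedastic, with uniformly integrable squares, and that the standardized difference between the observed and a flipped statistic has vanishing bias and, for non-Gaussian errors, no dominant observation. We verify the last two conditions on a fixed mesh, under explicit restrictions on the design and on the unflipped set. The original statement lists no such conditions, and we show by examples that it is false without them. We also show that choosing the unflipped components by a constant threshold can destroy exactness.

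**Keywords:** Sign-flip tests, method of moments, semiparametric regression, roughness penalties.

## 1 Introduction

This work gives a short proof of the large sample validity of sign-flip inference on the linear term of Spatial Regression with Partial Differential Equation regularization (SR-PDE), a class of semiparametric models reviewed in Sangalli [2021].

Sign-flip tests go back to Fisher [1935]. In linear regression, Huh and Jhun [2001] decorrelate the residuals by an orthogonal transformation before resampling them. Hemerik et al. [2020] instead flip independent score contributions. For penalized models, Ferraccioli et al. [2022, 2023] flip the residuals in an eigenbasis of the residualizing matrix, obtaining the Eigen-Sign-Flip (ESF) test. Cavazzutti et al. [2024] leave a set $J$ of components unflipped, and their Proposition 3 states that the resulting Partial ESF (PESF) test is asymptotically exact for any given $J$. Their proof collects all $2^{n-|J|}$ flipped statistics in one vector, takes this vector to be asymptotically centered normal, and computes its covariance before and after a flip. It then invokes two theorems on group invariance [Lehmann and Romano, 2008; Hemerik and Goeman, 2018]. The dimension of the vector generally diverges, so the ordinary central limit theorem does not supply this limit.

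General theory offers two main alternatives. Canay et al. [2017] deduce validity from a symmetric limit law, for a fixed finite group. Hoeffding [1952] allows growing groups, and requires the resampled statistics to be asymptotically independent; this is also the route of Hemerik et al. [2020] and, for the bootstrap, of Bücher and Kojadinovic [2019]. Further results on approximate invariance are given by Toulis [2019], Kashlak [2022] and Paul and Kuchibhotla [2026]. For arbitrary $J$, the group may grow and the flipped statistics may remain dependent.

Here we work directly with the p-value. Its $m$th moment involves only $m$ linear forms in the data, so it can be compared with its Gaussian counterpart, whose law is known exactly. This removes the limit in growing dimension, the covariance calculation and both invariance theorems, and no asymptotic independence has to be checked. The only tools are the Lindeberg–Feller theorem and the method of moments on $[0,1]$.

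The ingredients are classical. The symmetry argument is Fisher's, and its formulation through subset sums goes back to Hartigan [1969]. Expressing moments through independent copies of the transformation is Hoeffding's device. He et al. [2019] study the first two moments of a permutation p-value under spherical reference laws. Our contribution is to combine these ideas into a complete proof for the PESF test.

The scope of the result needs one qualification. Read without regularity conditions, Proposition 3 of Cavazzutti et al. [2024] is false. We prove its full conclusion for independent errors, under a one-dimensional, standardized form of the centered normality that its published proof takes for granted.

Section 2 recalls the model and the test. Section 3 states the theorem and verifies its assumptions on a fixed mesh. Section 4 gives counterexamples, and Section 5 discusses the results. Proofs are collected in the Supporting Information, where Section S1.1 alone proves the main theorem.

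## 2 Sign-flip inference in regression with differential regularization

### 2.1 Model and residualizing matrix

We observe
$$\mathbf y=X\boldsymbol\beta+\boldsymbol\mu+\boldsymbol\epsilon,\qquad \mu_i=f(\mathbf p_i),\quad i=1,\dots,n,$$
where the $n\times q$ matrix $X$ and the locations $\mathbf p_i$ are nonrandom. Let $\Psi$ be the $n\times N$ matrix of evaluations of the linear finite element basis, whose entries lie in $[0,1]$. Let $P$ be the positive semidefinite penalty matrix and $\lambda>0$ the smoothing parameter. Set
$$B=\Psi(\Psi^\top\Psi+\lambda P)^{-1}\Psi^\top,\qquad \Lambda=I-B=VDV^\top .$$
Here $V$ is a nonrandom orthogonal matrix with columns $\mathbf v_k$, and $D=\operatorname{diag}(d_1,\dots,d_n)$. All these objects may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry.

### 2.2 The Partial Eigen-Sign-Flip test

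We work under $H_0:\boldsymbol\beta=\boldsymbol\beta_0$, so that $\mathbf r=\mathbf y-X\boldsymbol\beta_0=\boldsymbol\mu+\boldsymbol\epsilon$. As in the published proof, the statistic being ranked is a scalar. Thus $\mathbf x$ denotes the covariate if $q=1$, and any nonrandom linear combination of the columns of $X$ otherwise.

**Definition 1** (PESF test with a given set $J$). Let $J\subseteq\{1,\dots,n\}$ be nonrandom. For $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_n)$, with $\pi_k=1$ on $J$ and $\pi_k\in\{-1,1\}$ elsewhere, set
$$T_\Pi=n^{-1/2}\mathbf x^\top V\Pi V^\top\Lambda\mathbf r=n^{-1/2}\sum_{k=1}^n\pi_kc_k\,\mathbf v_k^\top\mathbf r,\qquad c_k=d_k\mathbf v_k^\top\mathbf x .$$
The p-value $p$ is the proportion of these matrices for which $T_\Pi\ge T_I$. The Monte Carlo p-value $p_M$ is the same proportion among $I$ and $M-1$ independent uniform draws of $\Pi$. At level $\alpha\in(0,1)$, the test rejects when the p-value is at most $\alpha$. Equivalently, it rejects when $T_I$ exceeds the $(1-\alpha)$-quantile $T_{[1-\alpha]}$ of the statistics considered.

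## 3 Asymptotic exactness of inference on the linear component

Let $A=\{k\notin J:c_k\ne0\}$ be the set of components on which a flip has an effect, and let $s=|A|$. For $S\subseteq A$, define
$$\mathbf w_S=\sum_{k\in S}c_k\mathbf v_k,\qquad \mathbf u_S=\mathbf w_S/\|\mathbf w_S\|,\qquad \mathbf u_\emptyset=\mathbf 0 .$$
If $S=\{k\in A:\pi_k=-1\}$, then $T_I-T_\Pi=2n^{-1/2}\mathbf w_S^\top\mathbf r$. The unflipped components cancel, and
$$p=p(\mathbf r)=2^{-s}\sum_{S\subseteq A}\mathbf 1\{\mathbf u_S^\top\mathbf r\le0\}.\tag{1}$$

### 3.1 Main result

**Assumption 1.** The errors are independent, with mean zero and variance $\sigma^2>0$, and their squares are uniformly integrable.

This includes i.i.d. errors from any fixed centered law with finite positive variance. Symmetry and higher moments are not required.

**Assumption 2.** For $S$ uniformly distributed over the subsets of $A$,
$$\delta(S)=|\mathbf u_S^\top\boldsymbol\mu|+\|\mathbf u_S\|_\infty\to0\quad\text{in probability}.$$
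If the errors are Gaussian, the second term is omitted from $\delta(S)$.

**Theorem 1.** *Under $H_0$ and Assumption 1, consider any sequence of nonrandom sets $J$ for which Assumption 2 holds. Then, for fixed $\alpha$ and $M$,*
$$\mathbb P(p\le\alpha)=\frac{\lfloor\alpha2^s\rfloor}{2^s}+o(1),\qquad \mathbb P(p_M\le\alpha)=\frac{\lfloor\alpha M\rfloor}{M}-a_s+o(1),$$
*where $0\le a_s\le2^{-s}$. In particular, both tests have asymptotic level at most $\alpha$. If $s\to\infty$, their rejection probabilities converge to $\alpha$ and $\lfloor\alpha M\rfloor/M$, respectively.*

*If moreover the errors are Gaussian and $\mathbf v_k^\top\boldsymbol\mu=0$ for all $k\in A$, the $o(1)$ terms are zero for every $n$.*

Section S1.1 contains the proof. The theorem allows the mesh to change with $n$, and $f$ need not be a finite element function.

**Remark 1.** The p-value $p^-$ for the opposite tail is obtained by replacing $\mathbf x$ with $-\mathbf x$. Since $p+p^-\ge1$, the events $\{p\le\alpha/2\}$ and $\{p^-\le\alpha/2\}$ are disjoint. Under the assumptions of Theorem 1, the two-sided test based on $2\min(p,p^-)$ therefore has asymptotic level at most $\alpha$, with equality if $s\to\infty$.

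### 3.2 Verification of the assumptions

We first relate Assumption 2 to the normality used in the published proof. Let $\Phi$ be the standard normal distribution function. For a given nonempty $S$, set $\Delta(S)=\sup_t|\mathbb P(\mathbf u_S^\top\mathbf r\le\sigma t)-\Phi(t)|$, and let $\Delta(\emptyset)=0$.

**Proposition 1.** *For i.i.d. errors from a fixed centered law with variance $\sigma^2\in(0,\infty)$, Assumption 2 holds if and only if $\Delta(S)\to0$ in probability.*

Assumption 2 thus says that, for most flips, the single difference $T_I-T_\Pi$, divided by its standard deviation, is asymptotically standard normal. It involves no joint law and no ranks. The next result derives it from conditions on the design.

**Proposition 2.** *Let the mesh and the penalty matrix be fixed, and let $\boldsymbol\mu=\Psi\mathbf f$ with $\mathbf f$ fixed. Suppose that:*

1. *$\Psi^\top\Psi/n$ has a positive definite limit, and $\lambda=o(\sqrt n)$;*
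2. *$\|\mathbf x\|^2=O(n)$ and $\liminf\|\Lambda\mathbf x\|^2/n>0$;*
3. *$\|\mathbf x\|_\infty=o(\sqrt n)$ and $\max_k|c_k|=o(\sqrt n)$.*

*Then Assumption 2 holds, and $s\to\infty$, whenever $\sum_{k\in J}c_k^2=o(n)$. This includes all sets $J$ of bounded size.*

In applications, $J$ is selected from the data so as to contain the most biased components. When $\boldsymbol\mu=\Psi\mathbf f$, only the components in $K=\{k:d_k<1\}$ can be biased, because the corresponding eigenvectors span the range of $\Psi$.

**Corollary 1.** *Assume $H_0$, Assumption 1, and the setting and conditions 1–3 of Proposition 2. Let $\hat J$ be any data-dependent set with $\mathbb P(\hat J\subseteq K)\to1$. Then the tests that leave $\hat J$ unflipped satisfy $\mathbb P(p\le\alpha)\to\alpha$ and $\mathbb P(p_M\le\alpha)\to\lfloor\alpha M\rfloor/M$.*

These three results are proved in Section S1.2.

## 4 Counterexamples

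We now show that conditions of the above kind cannot be omitted. Let $\alpha<1/2$, $q=1$ and $\lambda=1$. Observe each of the $N$ mesh nodes $\ell$ times, with $\ell\to\infty$, so that $\Psi^\top\Psi=\ell I$. If $(\rho_k,\boldsymbol\phi_k)$ are orthonormal eigenpairs of $P$, we can take
$$\mathbf v_k=\ell^{-1/2}\Psi\boldsymbol\phi_k,\qquad d_k=\rho_k/(\ell+\rho_k),\qquad k\le N.$$
For $k>N$ we have $d_k=1$, and the $\mathbf v_k$ may be any orthonormal basis of $\ker\Psi^\top$. By (1), $p=2^{-s}$ whenever $c_k\mathbf v_k^\top\mathbf r>0$ for all $k\in A$.

**Example 1** (Errors that are only uncorrelated). Let $\boldsymbol\mu=\mathbf 0$, and take any $\mathbf x$ and $J$ with $2^{-s}\le\alpha$. Let $\mathbf g\sim\mathcal N(\mathbf 0,\sigma^2I)$. Independently, let $\xi=\theta^{-1/2}$ with probability $\theta$, and $\xi=0$ otherwise. The vector
$$\boldsymbol\epsilon=\mathbf u_A\mathbf u_A^\top\mathbf g+\xi(I-\mathbf u_A\mathbf u_A^\top)\mathbf g$$
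has mean zero and covariance $\sigma^2I$, as the model of Cavazzutti et al. [2024] requires. With probability $(1-\theta)/2$ it is a positive multiple of $\mathbf u_A$, and the test rejects. This probability exceeds $\alpha$ for small $\theta$.

**Example 2** (Only biased components are flipped). Take i.i.d. Gaussian errors and a mesh with $2^{-\operatorname{rank}P}\le\alpha$. Let $\mathbf f=\sum_k\boldsymbol\phi_k$ and $\boldsymbol\mu=\Psi\mathbf f$. Let $\mathbf x=\boldsymbol\mu+\mathbf x_\perp$, with $\mathbf x_\perp\in\ker\Psi^\top$ of norm $\sqrt n$, and let $J=\{N+1,\dots,n\}$. Then $s=\operatorname{rank}P$, and for $k\in A$,
$$c_k\mathbf v_k^\top\mathbf r=d_k\sqrt\ell\,(\sqrt\ell+\mathbf v_k^\top\boldsymbol\epsilon).$$
The rejection probability tends to one. Yet $\mathbb E[T_\Pi]=O(n^{-1/2})$ uniformly in $\Pi$, so the standardization of the bias in Assumption 2 is essential.

**Example 3** (Dominant observations). Let $\boldsymbol\mu=\mathbf 0$ and $J=\emptyset$, and fix $s$ with $2^{-s}\le\alpha$. Suppose the first $s$ observations share a node. Choose $\mathbf x\in\ker\Psi^\top$ with entries in $\{0,\pm1\}$, with $x_1=\dots=x_s=0$ and $\|\mathbf x\|^2/n\to1$. Writing $\mathbf e_k$ for the coordinate vectors, include in the basis the orthonormal vectors
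$$\mathbf v_{N+k}=\frac{\mathbf x}{\sqrt s\,\|\mathbf x\|}+\mathbf e_k-\frac1s\sum_{j=1}^s\mathbf e_j,\qquad k=1,\dots,s.$$
Their sum is a positive multiple of $\mathbf x$, so $A=\{N+1,\dots,N+s\}$ and $c_k>0$ on $A$. Let the errors be i.i.d., symmetric on $\{0,\pm1\}$, and equal to zero with probability $1-\theta$. The test rejects if $\epsilon_1=\dots=\epsilon_s=0$ and $\mathbf x^\top\boldsymbol\epsilon>0$. The probability of this event tends to $(1-\theta)^s/2$, which exceeds $\alpha$ for small $\theta$.

**Example 4** (Selection by a constant threshold). Definition 1 of Cavazzutti et al. [2024] uses the random set
$$\hat J=\{k:|\mathbf v_k^\top(\mathbf y-\mathbf x\hat\beta)|>\gamma\hat\sigma^2\},$$
where $\gamma>0$ is a constant and $\hat\beta$ is the penalized least squares estimator. Their Proposition 3 concerns a given set, and does not cover this rule. Take $\boldsymbol\mu=\mathbf 0$, i.i.d. Gaussian errors and $\mathbf x=\sum_{k>N}\mathbf v_k$, and let $\hat\sigma^2$ be the residual mean square. With $t=\gamma\sigma$, we show in Section S1.3 that
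$$\liminf_{n\to\infty}\mathbb P(p\le\alpha)\ge\frac12-t\left(\frac{2\log(1/\alpha)}{2\Phi(t)-1}\right)^{1/2}.\tag{2}$$
The right-hand side tends to $1/2$ as $\sigma\to0$. Hence the rule, as printed, is not asymptotically exact in general. In the setting of Corollary 1, replacing $\hat J$ by $\hat J\cap K$ restores exactness.

## 5 Discussion

Under Assumptions 1 and 2, the asymptotic exactness of the PESF test reduces to its exactness for centered Gaussian data and to a central limit theorem in fixed dimension. The correlations between flipped statistics are never computed, because they are the same for the actual and the Gaussian errors. For this reason a single argument handles few or many flipped components, with complete enumeration or Monte Carlo sampling.

We have not treated the tests on the nonlinear term, nor nonlinear combinations of several score statistics. Theorem 1 applies to meshes that are refined with $n$, but Proposition 2 does not. Design conditions that imply Assumption 2 in that regime would be a useful addition.

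## References

A. Bücher and I. Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability*, 32:1145–1165, 2019.

I. A. Canay, J. P. Romano, and A. M. Shaikh. Randomization tests under an approximate symmetry assumption. *Econometrica*, 85:1013–1030, 2017.

M. Cavazzutti, E. Arnone, F. Ferraccioli, C. Galimberti, L. Finos, and L. M. Sangalli. Sign-Flip inference for spatial regression with differential regularization. MOX-Report 64/2024, Politecnico di Milano, 2024.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

F. Ferraccioli, L. M. Sangalli, and L. Finos. Some first inferential tools for spatial regression with differential regularization. *Journal of Multivariate Analysis*, 189:104866, 2022.

F. Ferraccioli, L. M. Sangalli, and L. Finos. Nonparametric tests for semiparametric regression models. *TEST*, 32:1106–1130, 2023.

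R. A. Fisher. *The Design of Experiments*. Oliver and Boyd, 1935.

J. A. Hartigan. Using subsample values as typical values. *Journal of the American Statistical Association*, 64:1303–1317, 1969.

H. Y. He, K. Basu, Q. Zhao, and A. B. Owen. Permutation p-value approximation via generalized Stolarsky invariance. *The Annals of Statistics*, 47:583–611, 2019.

J. Hemerik and J. Goeman. Exact testing with random permutations. *TEST*, 27:811–825, 2018.

J. Hemerik, J. Goeman, and L. Finos. Robust testing in generalized linear models by sign-flipping score contributions. *Journal of the Royal Statistical Society Series B*, 82:841–864, 2020.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics*, 23:169–192, 1952.

P. J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. *The Annals of Statistics*, 1:799–821, 1973.

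M.-H. Huh and M. Jhun. Random permutation testing in multiple linear regression. *Communications in Statistics - Theory and Methods*, 30:2023–2032, 2001.

A. B. Kashlak. Asymptotic symmetry and group invariance for randomization. arXiv:2211.00144, 2022.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, 3rd edition, 2008.

M. Paul and A. K. Kuchibhotla. On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229, 2026.

L. M. Sangalli. Spatial regression with partial differential equation regularisation. *International Statistical Review*, 89:505–531, 2021.

P. Toulis. Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218, 2019.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

# Supporting Information

## S1 Proofs

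### S1.1 Proof of the main theorem

We use the standard central limit theorem for weighted sums.

**Lemma 1.** *Under Assumption 1, let $U$ be nonrandom $n\times m$ matrices, with $m$ fixed and $U^\top U\to\Gamma$. If $\|U\|_\infty\to0$, or if the errors are Gaussian, then $U^\top\boldsymbol\epsilon\to\mathcal N(\mathbf 0,\sigma^2\Gamma)$ in distribution.*

*Proof.* The Gaussian case is immediate. Otherwise, write $U^\top\boldsymbol\epsilon=\sum_i\epsilon_i\mathbf b_i$, where the $\mathbf b_i^\top$ are the rows of $U$. The summands are independent and centered, and their total covariance tends to $\sigma^2\Gamma$. For every $t>0$, uniform integrability gives
$$\sum_i\mathbb E\big[\|\epsilon_i\mathbf b_i\|^2;\ \|\epsilon_i\mathbf b_i\|>t\big]\le\operatorname{tr}(U^\top U)\,\max_i\mathbb E\big[\epsilon_i^2;\ \sqrt m\,\|U\|_\infty|\epsilon_i|>t\big]\to0.$$
These are the hypotheses of the Lindeberg–Feller theorem [van der Vaart, 1998, Proposition 2.27]. ∎

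*Proof of Theorem 1.* Let $\mathbf g\sim\mathcal N(\mathbf 0,\sigma^2I)$.

*Step 1: the Gaussian p-value.* The variables $c_k\mathbf v_k^\top\mathbf g$, $k\in A$, are independent, symmetric and continuous. Given their absolute values, the $2^s$ sums $\sum_{k\in A}\pm|c_k\mathbf v_k^\top\mathbf g|$ are almost surely distinct, and the observed sum is equally likely to be any of them. Hence $p(\mathbf g)$ is uniform on $\{j2^{-s}:1\le j\le2^s\}$.

*Step 2: the moments.* We show that
$$\mathbb E[h(p(\mathbf r))]-\mathbb E[h(p(\mathbf g))]\to0\quad\text{for every polynomial }h.\tag{3}$$
It suffices to take $h(t)=t^m$. By (1), the left-hand side is then the average, over all $m$-tuples of subsets of $A$, of
$$e(U)=\mathbb P(U^\top\mathbf r\le\mathbf 0)-\mathbb P(U^\top\mathbf g\le\mathbf 0),\qquad U=[\mathbf u_{S_1},\dots,\mathbf u_{S_m}].$$
By Assumption 2, there are $\eta_n\to0$ with $\mathbb P(\delta(S)>\eta_n)\le\eta_n$. The tuples with some $\delta(S_j)>\eta_n$ contribute at most $m\eta_n$ in absolute value. Among the other tuples, choose for each $n$ one that maximizes $|e(U)|$. It remains to show that $e(U)\to0$ for this choice.

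The entries of $U^\top U$ lie in $[-1,1]$. Arguing along subsequences, we may therefore assume that $U^\top U$ converges and that the same columns of $U$ are zero for every $n$. Zero columns impose no constraint, and we delete them; if none remain, $e(U)=0$. Since $U^\top\boldsymbol\mu\to\mathbf 0$, Lemma 1 shows that $U^\top\mathbf r$ and $U^\top\mathbf g$ have the same limit law. Each coordinate of this law is $\mathcal N(0,\sigma^2)$, so the boundary of the negative orthant has probability zero. Thus $e(U)\to0$.

*Step 3: the level.* Along subsequences, either $s$ is constant or $s\to\infty$. If $s$ is constant, $\mathbf 1\{t\le\alpha\}$ agrees with a polynomial on the finite grid of possible p-values, and (3) gives the first formula. If $s\to\infty$, Step 1 and (3) give $\mathbb E[p^m]\to1/(m+1)$ for all $m$. By the method of moments on $[0,1]$, $p$ is asymptotically uniform, and the first formula follows again.

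Given the data, $Mp_M-1$ is binomial with parameters $M-1$ and $p$. Hence $\mathbb P(p_M\le\alpha)=\mathbb E[h(p)]$, where
$$h(t)=\sum_{0\le j<\lfloor\alpha M\rfloor}\binom{M-1}{j}t^j(1-t)^{M-1-j}.$$
On $[0,1]$ this polynomial is nonincreasing with values in $[0,1]$, and each summand has integral $1/M$. By Step 1, $\mathbb E[h(p(\mathbf g))]$ is a right Riemann sum of $h$ with step $2^{-s}$. It therefore equals $\lfloor\alpha M\rfloor/M-a_s$ with $0\le a_s\le2^{-s}$, and (3) gives the second formula.

Finally, if the errors are Gaussian and $\mathbf v_k^\top\boldsymbol\mu=0$ on $A$, then $p(\mathbf r)=p(\boldsymbol\epsilon)$ has exactly the law of $p(\mathbf g)$. ∎

### S1.2 Proofs of the results on the assumptions

*Proof of Proposition 1.* As in Step 2, we can discard a vanishing proportion of subsets and select the worst remaining one. It thus suffices to prove that $\delta(S_n)\to0$ if and only if $\Delta(S_n)\to0$, for nonrandom nonempty sets $S_n$ along any subsequence. Write $\mathbf u=\mathbf u_{S_n}$. The direct implication follows from Lemma 1 and the continuity of $\Phi$.

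Conversely, suppose that $\mathbf u^\top\mathbf r\to\mathcal N(0,\sigma^2)$. The variables $\mathbf u^\top\boldsymbol\epsilon$ are centered with variance $\sigma^2$, so tightness forces $\mathbf u^\top\boldsymbol\mu$ to be bounded. Then $\mathbf u^\top\mathbf r$ is bounded in $L^2$, its mean converges to that of the limit, and $\mathbf u^\top\boldsymbol\mu\to0$.

For the second term of $\delta$ we use a classical argument for least squares; see Huber [1973]. Suppose that, along a subsequence, an entry of $\mathbf u$ tends to $t\ne0$. The sum of the other terms of $\mathbf u^\top\boldsymbol\epsilon$ is tight and independent of that term. Passing to a further subsequence, $\mathcal N(0,\sigma^2)$ is the convolution of the law of $t\epsilon_1$ with another law. By the theorem of Cramér [1936], independent summands of a normal variable are normal, possibly degenerate. The errors are then Gaussian, and in that case the second term is absent. ∎

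*Proof of Proposition 2.* Let $G=\Psi^\top\Psi+\lambda P$. By condition 1, $\|G^{-1}\|=O(1/n)$ and $\|\Psi\|=O(\sqrt n)$. Hence $\Lambda\boldsymbol\mu=\lambda\Psi G^{-1}P\mathbf f$ has norm $o(1)$, and the Cauchy–Schwarz inequality gives
$$\sum_{k=1}^n|c_k\mathbf v_k^\top\boldsymbol\mu|=\sum_{k=1}^n|\mathbf v_k^\top\mathbf x|\,|\mathbf v_k^\top\Lambda\boldsymbol\mu|\le\|\mathbf x\|\,\|\Lambda\boldsymbol\mu\|=o(\sqrt n).\tag{4}$$

By condition 2 and the hypothesis on $J$, the quantity $\tau^2=\sum_{k\in A}c_k^2=\|\Lambda\mathbf x\|^2-\sum_{k\in J}c_k^2$ is of exact order $n$. By condition 3, $s\ge\tau^2/\max_kc_k^2\to\infty$, and $\kappa=\sum_{k\in A}c_k^4=o(n^2)$. The variable $\|\mathbf w_S\|^2=\sum_{k\in S}c_k^2$ has mean $\tau^2/2$ and variance $\kappa/4$, so
$$\|\mathbf w_S\|^2/\tau^2\to1/2\quad\text{in probability}.\tag{5}$$
By (4) and (5), $\mathbf u_S^\top\boldsymbol\mu\to0$ in probability.

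It remains to show that $\|\mathbf w_S\|_\infty=o_{\mathbb P}(\sqrt n)$. Write $2\mathbf w_S=\mathbf w_A-\sum_{k\in A}\pi_kc_k\mathbf v_k$. The entries of $\Psi$ lie in $[0,1]$, so $\|B\mathbf x\|_\infty\le\sqrt N\,\|G^{-1}\Psi^\top\mathbf x\|=O(1)$. Since $\mathbf w_A=\mathbf x-B\mathbf x-\sum_{k\in J}c_k\mathbf v_k$, we obtain
$$\|\mathbf w_A\|_\infty\le\|\mathbf x\|_\infty+O(1)+\Big(\sum_{k\in J}c_k^2\Big)^{1/2}=o(\sqrt n).$$
For the random part, use $\mathbb E(\sum_k\pi_kb_k)^4\le3(\sum_kb_k^2)^2$, followed by the Cauchy–Schwarz inequality. The rows and columns of $V$ have unit norm, so
$$\mathbb E\Big\|\sum_{k\in A}\pi_kc_k\mathbf v_k\Big\|_\infty^4\le3\sum_i\Big(\sum_{k\in A}c_k^2V_{ik}^2\Big)^2\le3\sum_i\sum_{k\in A}c_k^4V_{ik}^2=3\kappa=o(n^2).$$
Markov's inequality and (5) complete the proof. ∎

*Proof of Corollary 1.* Define $A$ and the p-value $p_\emptyset$ with $J=\emptyset$. By Theorem 1 and Proposition 2, $p_\emptyset$ is asymptotically uniform. Let $S$ be a uniform subset of $A$, independent of the data. The p-value $p_{\hat J}$ is the conditional probability, given the data, that $\mathbf w_{S\setminus\hat J}^\top\mathbf r\le0$.

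If $\hat J\subseteq K$, then $\mathbf w_{S\setminus\hat J}^\top\mathbf r$ differs from $\mathbf w_S^\top\mathbf r$ by at most $R=\sum_{k\in K}|c_k\mathbf v_k^\top\mathbf r|$. Therefore
$$\mathbb E|p_{\hat J}-p_\emptyset|\le\mathbb P(\hat J\not\subseteq K)+\mathbb P(|\mathbf w_S^\top\mathbf r|\le R).$$
Since $|K|\le N$, (4) gives $\mathbb E[R]\le o(\sqrt n)+N\sigma\max_k|c_k|=o(\sqrt n)$. By (5), $R/\|\mathbf w_S\|\to0$ in probability. On the other hand, $\mathbf u_S^\top\mathbf r\to\mathcal N(0,\sigma^2)$, by Assumption 2, Lemma 1 and $\mathbb P(S=\emptyset)\to0$. The right-hand side thus tends to zero, and $p_{\hat J}$ is asymptotically uniform. The Monte Carlo statement follows by applying the polynomial $h$ of Step 3. ∎

### S1.3 Proof of the bound in Example 4

Let $\nu=n-N$ and $z_k=\mathbf v_k^\top\boldsymbol\epsilon$, and let $\bar z$ be the mean of the i.i.d. normal variables $z_k$, $k>N$. We have $c_k=1$ for $k>N$, and $c_k=0$ otherwise. Since $\Psi^\top\mathbf x=\mathbf 0$, the normal equations give $\hat\beta-\beta_0=\bar z$. The vector $\hat{\mathbf r}=\mathbf y-\mathbf x\hat\beta$ is the projection of $\boldsymbol\epsilon$ orthogonal to $\mathbf x$, and is independent of $\bar z$. The residual mean square is $\hat\sigma^2=\|\Lambda\hat{\mathbf r}\|^2/(n-O(1))$, with a nonrandom denominator, and is consistent.

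The effectively flipped set and its observed sum are
$$F=\{k>N:|z_k-\bar z|\le\gamma\hat\sigma^2\},\qquad H=\sum_{k\in F}z_k=\sum_{k\in F}(z_k-\bar z)+|F|\,\bar z .$$
Since $\bar z\to0$ and $\gamma\hat\sigma^2\to t\sigma$, the law of large numbers gives $|F|/\nu\to2\Phi(t)-1$ in probability. Also, with probability tending to one, $|z_k|\le2t\sigma$ for all $k\in F$.

For $H>0$, Hoeffding's inequality for random signs states that $p\le\exp\{-H^2/(2\sum_{k\in F}z_k^2)\}$. Outside an event of vanishing probability, the test therefore rejects whenever
$$H\ge L:=t\sigma\{8|F|\log(1/\alpha)\}^{1/2}.$$

Given $\hat{\mathbf r}$, the set $F$ is fixed and $H$ is normal with standard deviation $\sigma|F|/\sqrt\nu$. Bounding its density gives
$$\mathbb P(|H|<L\mid\hat{\mathbf r})\le\frac{L\sqrt\nu}{\sigma|F|}=t\left(\frac{8\nu\log(1/\alpha)}{|F|}\right)^{1/2}.$$
The map $\boldsymbol\epsilon\mapsto-\boldsymbol\epsilon$ preserves $F$ and changes the sign of $H$, so $\mathbb P(H\ge L)\ge\frac12\{1-\mathbb P(|H|<L)\}$. Conditional probabilities are bounded by one, so we may take expectations and pass to the limit, obtaining (2). ∎
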